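# On the Decision Tree Complexity of Avoiding Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program with rational coefficients can be made nondegenerate in polynomial time by an explicit perturbation. We show that for real coefficients this task is exponentially hard for deterministic algebraic decision trees of degree polynomial in the number $m$ of rows. Fix $C$, let $m$ be large, and let the number of columns be at least a suitable power of $m$. A tree whose tests and outputs have degree at most $m^C$ then needs depth $2^{m^{1/100}}$ to produce any nondegenerate right-hand side. The same bound holds for computing a valid $\epsilon$ and for recognizing degeneracy. The degree may even be arbitrary, provided that no monomial involves more than $m^C$ columns. For $C\ge3$, trees of this wider kind decide feasibility in polynomial depth.

**Keywords:** linear programming, degeneracy, perturbation, algebraic decision trees, lower bounds.

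## 1. Introduction

Nondegeneracy is a convenient assumption, and for rational data it is a harmless one. Recognizing degeneracy is NP-complete [4], but Megiddo and Chandrasekaran [17] showed that the $\epsilon$ in the perturbation of Charnes [5] can be given an explicit value in polynomial time. Their value rests on the fact that a nonzero integer determinant has absolute value at least 1. Real data offer no such bound. Linear programs with real data have recently been shown to be solvable in polynomially many arithmetic operations (see [16] and the work of OpenAI cited there). It is natural to ask whether degeneracy can be removed as cheaply.

We give a negative answer for a large class of algorithms, the deterministic decision trees in which each monomial involves at most $m^C$ columns of the data. Here $m$ is the number of rows and $C$ is any constant. Such a tree may compare determinants, or test any polynomial of degree $m^C$ in all the data, at unit cost. When the number $n$ of columns is a sufficiently large power of $m$, the tree needs depth exponential in a power of the input size to find a nondegenerate right-hand side. This holds even if the new problem need not be equivalent to the given one. The bound also applies to recognizing degeneracy.

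Earlier lower bounds concern recognition. Counting connected components, as in Ben-Or [2], can give only polynomial bounds here. Erickson and Seidel [10] and Erickson [9] proved that testing $n$ points of $\mathbb R^d$ for general position takes $\Omega(n^d)$ tests when the tests are the determinants themselves; see [3] for a recent account. A bound for such restricted tests may disappear when the restriction is relaxed. The $k$-SUM problem needs $\Omega(n^{\lceil k/2\rceil})$ linear tests in $k$ variables [8], but only $O(n\log^2n)$ linear tests in $2k$ variables [15]. Even the knapsack problem has linear decision trees of polynomial depth [18]. Our result shows that for determinants there is no such collapse to polynomial depth at any degree $m^C$.

The proof is itself an $\epsilon$-perturbation argument, in the tradition of the infinitesimal adversary of [8]. We build a matrix with polynomially many columns in which exponentially many determinants are tiny. Any one of them can be moved through zero, and the sign of any permitted test depends on only a few of them. We use three ideas from elsewhere: the expanders of Guruswami, Umans and Vadhan [13], the masking of a determinant by multiplication on both sides [14], and the consistency arguments and recursive composition used for probabilistically checkable proofs [1, 20]. Everything needed from these sources is proved below.

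## 2. Preliminaries

The objective function plays no role, so we consider only the constraints

$$(P)\qquad Ax=b,\quad x\ge0,$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $b\in\mathbb R^m$. A vector is *degenerate for $A$* if it is a linear combination of fewer than $m$ columns of $A$. As in [17], $(P)$ is *degenerate* if $b$ is degenerate for $A$. Write $b(\epsilon)=b+(\epsilon,\epsilon^2,\dots,\epsilon^m)^T$.

A real polynomial in the entries of $(A,b)$ has *order at most $D$* if each of its monomials involves at most $D$ of the $n+1$ columns. Examples are all polynomials of degree at most $D$, and all polynomials in the entries of $D$ columns.

A *tree* is a finite decision tree whose internal nodes branch on the signs of polynomials. A leaf carries an answer, which is yes, no, or a list of quotients of polynomials. The tree has order at most $D$ if all these polynomials do. Its answer must be defined and correct for every input with $\operatorname{rank}A=m$.

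For integer data, the method of [17] is a tree of order 2 and depth $O(mn)$. It finds the largest absolute value $M$ of an entry of $A$ and returns $\epsilon=1/(2(m!)^2M^{2m-1})$. For real data, a tree of degree $O(m)$ and depth $n^{O(m)}$ can recognize degeneracy and find a valid $\epsilon$ by comparing all minors of $(A,b)$. The following consequence of known results indicates the strength of the model.

**Proposition 2.1.** *Feasibility of $(P)$ can be decided by a tree of order $O(m^2)$ and depth polynomial in $m$ and $n$.*

*Proof:* For a set $S$ of columns, let $p(S)$ be the point nearest to $b$ in the cone they generate. A column $a$ *violates* $S$ if $a^T(b-p(S))>0$. Finding $p(A)$ is an LP-type problem of combinatorial dimension at most $m$. Clarkson's algorithm [7, 11] solves it in an expected $O(m\log n)$ rounds. Each round finds a basis for a sample of $O(m^2)$ columns and lists its violators.

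Bases, violators and the truth of $p(A)=b$ are determined by the signs of the polynomials $\det(I^TJ)$, where $I$ and $J$ consist of equally many, and at most $m+1$, columns of $(A,b)$. These polynomials have $2^{\mathrm{poly}(m,n)}$ sign vectors [19]. By Grigoriev's theorem [12], the sign vector of a family with $N$ possible sign vectors can be found by $O(\log N)$ polynomial tests in the same variables. Applying this to the columns of the sample and $b$, we carry out a round with polynomially many tests of order $O(m^2)$.

A run cut off at twice the bound on the expected number of rounds succeeds with probability at least $1/2$. After polynomially many repetitions, some fixed choice of the random bits succeeds for every sign vector. ∎

We need some notation for the next section. Spaces there are finite-dimensional over $\mathbb F_2$, and "linear", "dimension" and "rank" refer to $\mathbb F_2$ unless another field is named. Families of maps may contain repetitions.

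A *measure* on a space $V$ is any function $\mu:V\to\mathbb R$, with negative values allowed. Its *atoms* are the points where it is nonzero, and $\|\mu\|$ is their number. Its *image* under a map $\varphi$ is given by $(\varphi\mu)(v)=\sum_{\varphi(z)=v}\mu(z)$.

## 3. Measures with sparse images

Fix a positive integer $\lambda$. We shall construct a small family of maps of low rank with the following property. If the images of a measure under these maps have few atoms, then certain prescribed images of it also come from a measure with few atoms.

The first statement is the expansion theorem of [13], in the linear form noted in [6], extended to vector entries.

**Proposition 3.1.** *Let $K\ge2$ and $u\le\lambda$ be integers with $2^u\ge8K\lambda$. Put $q=4^u$ and $k=\lceil\lambda/u\rceil$. There are $k\times K$ matrices $H_1,\dots,H_q$ over $\mathbb F_q$ such that, for every finite $\mathbb F_q$-space $U$ and every $\mathcal L\subseteq U^K$ with $|\mathcal L|\le2^\lambda$,*

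$$\sum_{l=1}^q|H_l\mathcal L|\ \ge\ \tfrac78\,q\,|\mathcal L| .$$

*Proof:* Put $h=2^u$ and list $\mathbb F_q$ as $y_1,\dots,y_q$. Let $e\in\mathbb F_q[Y]$ be irreducible of degree $K$. For $0\le i<k$ and $0\le j<K$, let $p_{ij}=Y^{jh^i}\bmod e$. Define the $(i,j)$ entry of $H_l$ to be the unique $h^i$-th root of $p_{ij}(y_l)$.

Embed $U$ in an extension field $\mathbb F$ of $\mathbb F_q$ whose degree is prime to $K$, so that $e$ remains irreducible. Identify $f\in U^K$ with $\sum_jf_jY^j$, and put $f^{(i)}=f^{h^i}\bmod e$. Then $f^{(i)}(y_l)$ is the $h^i$-th power of the $i$th coordinate of $H_lf$. The sum in the statement is therefore the number of distinct points

$$\bigl(y_l,f^{(0)}(y_l),\dots,f^{(k-1)}(y_l)\bigr),\qquad 1\le l\le q,\quad f\in\mathcal L .$$

Suppose there are fewer than $\frac78q|\mathcal L|$ such points. Then they are all zeros of a nonzero polynomial over $\mathbb F$ of the form

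$$Q=\sum_{0\le\nu<|\mathcal L|}Q_\nu(Y)\,Z_0^{\nu_0}\cdots Z_{k-1}^{\nu_{k-1}},\qquad \deg Q_\nu<\tfrac78q,$$

where the $\nu_i$ are the digits of $\nu$ in base $h$. Since $e$ has no root in $\mathbb F$, we may assume that it does not divide all the $Q_\nu$.

For $f\in\mathcal L$, the polynomial $Q(Y,f^{(0)},\dots,f^{(k-1)})$ has $q$ roots and degree less than $\frac78q+Khk\le q$, so it is zero. Thus each $f\in\mathcal L$ is a root of $\sum_\nu Q_\nu Z^\nu$ in the field $\mathbb F[Y]/(e)$. This polynomial is nonzero and has degree less than $|\mathcal L|$, a contradiction. ∎

Note that $\mathbb F_q^k$ has dimension $2uk\le4\lambda$.

**Corollary 3.2.**

(i) *Let $\mu$ be a measure on $U^K$ with $\|\mu\|\le2^\lambda$, and let $a\in\{0,1\}$. If $\|H_l\mu\|\le a$ for at least $3q/4$ values of $l$, then $\|\mu\|\le a$.*

(ii) *Let $\kappa\ge2$ and $16\kappa\lambda\le2^\lambda$. Every space of dimension at most $\kappa\lambda$ has a family of at most $(16\kappa\lambda)^2$ linear maps of rank at most $4\lambda$, called its tags, with this property: a measure with at most $2^\lambda$ atoms is zero if all its images under the tags are zero.*

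*Proof:* (i) Let $\mathcal L$ be the set of atoms. At least $2|H_l\mathcal L|-|\mathcal L|$ of them are alone in their fibers under $H_l$. Hence

$$\tfrac34q\|\mu\|\le\sum_l\|H_l\mu\|\le\tfrac34qa+\tfrac14q\|\mu\|,$$

which gives $\|\mu\|\le3a/2$.

(ii) Take $K=\lfloor\kappa\lambda\rfloor$ and the least $u$ with $2^u\ge8K\lambda$. Embed the space in $\mathbb F_q^K$ and use the maps $H_l$. ∎

Let $\Psi$ be a family of linear maps on $V$. A *consistent system* $w$ assigns to each $\psi\in\Psi$ a measure $w_\psi$ on $\psi(V)$, in such a way that $w_\psi$ and $w_{\psi'}$ always have the same image in $V/(\ker\psi+\ker\psi')$. If a linear map $\chi$ factors through some $\psi\in\Psi$, the corresponding image $w_\chi$ of $w_\psi$ is then independent of the choice of $\psi$.

**Proposition 3.3.** *Let $K,u,q$ be as in Proposition 3.1, let $\dim V\le K^2u$, and let $\mathcal P$ be a nonempty family of linear maps on $V$ of rank at most $12\lambda$. There is a family $\Psi$ of at most $2q^3|\mathcal P|$ linear maps of rank at most $(8K+12)\lambda$ such that:*

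(i) *every $\pi\in\mathcal P$ factors through a member of $\Psi$;*

(ii) *for every consistent system with $S=\sum_\psi\|w_\psi\|\le2^{\lambda-1}$, there is a measure $\mu$ on $V$ with $\|\mu\|\le2S$ and $\pi\mu=w_\pi$ for all $\pi\in\mathcal P$.*

*Proof:* We may assume that $V$ is the space of symmetric $K\times K$ matrices over $\mathbb F_q$, whose dimension is $uK(K+1)$. Otherwise embed $V$ in that space and compose each $\pi$ with a projection onto $V$. Then restrict the resulting maps $\psi$ to $V$, and project the resulting measure. This is legitimate because a system consistent for the restrictions is consistent for the maps themselves.

Call a $k\times K$ matrix over $\mathbb F_q$ a *symbol*. Put $z_l=H_lz$ for $z\in V$, and $\sigma[i]=\sigma H_i^T$ for a symbol $\sigma$. Then

$$z_j[i]=z_i[j]^T.\tag{1}$$

Proposition 3.1 and Corollary 3.2(i) apply to the maps $\sigma\mapsto\sigma[i]$, with $U=\mathbb F_q^k$.

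Let $H$ be obtained by stacking the $H_l$. By Proposition 3.1 for sets of two elements, $H$ has a left inverse $G$. This has two consequences.

First, symbols $\sigma_1,\dots,\sigma_q$ that satisfy the relations (1) come from some $z\in V$. Indeed, their stack $\Sigma$ satisfies $\Sigma H^T=H\Sigma^T$. For $z=G\Sigma$ this gives $\Sigma=Hz^T$, and hence $z=z^T$.

Second, every $\pi\in\mathcal P$ can be written as $\pi(z)=\sum_l\pi_l(z_l)$ with linear maps $\pi_l$ into $\pi(V)$. Let $\mathcal S$ consist of the partial sums

$$s_{\pi,j}(z)=\sum_{l\le j}\pi_l(z_l),\qquad\pi\in\mathcal P,\quad0\le j\le q .$$

Let $\Psi$ consist of the maps $(z_l,z_j,s)$ with $1\le l,j\le q$ and $s\in\mathcal S$. Statement (i) and the bounds on size and rank are immediate.

For (ii), let $\mathcal L_1,\dots,\mathcal L_q$ be sets of symbols of total size $N\le2^\lambda$. Suppose that $w$ is consistent and that, in every atom of every $w_\psi$, each coordinate $z_l$ lies in $\mathcal L_l$. We show by induction on $N$ that some $\mu$ with $\|\mu\|\le N$ satisfies $\psi\mu=w_\psi$ for all $\psi$. This suffices, since we can start with $N\le2S$. If $N=0$, then $w=0$.

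*Step 1: choosing a symbol.* Let $W_{li}$ be the set of matrices that equal $\sigma'[l]^T$ for at least two symbols $\sigma'\in\mathcal L_i$. Then $|W_{li}|\le|\mathcal L_i|-|\mathcal L_i[l]|$. The number of $\sigma\in\mathcal L_l$ with $\sigma[i]\in W_{li}$ is at most

$$|W_{li}|+|\mathcal L_l|-|\mathcal L_l[i]|.$$

By Proposition 3.1, the sum of these bounds over $l$ and $i$ is at most $qN/4$. So there are $l$, $\sigma\in\mathcal L_l$ and a set $I$ of at least $3q/4$ indices such that

$$\text{for each } i\in I,\text{ at most one }\sigma'\in\mathcal L_i\text{ has }\sigma'[l]^T=\sigma[i].\tag{2}$$

Whenever $(z_l,\chi)$ factors through a member of $\Psi$, put $w'_\chi(v)=w_{(z_l,\chi)}(\sigma,v)$. All these measures have the same total mass $\gamma$.

*Step 2: making $\gamma$ zero.* By (1) and (2), $\|w'_{z_i}\|\le1$ for $i\in I$. By (1) and consistency, for all $i$ and $j$, the image of $w'_{z_j}$ under $\sigma'\mapsto\sigma'[i]$ equals the image of $w'_{z_i}$ under $\sigma'\mapsto\sigma'[j]^T$. Corollary 3.2(i) now gives $\|w'_{z_j}\|\le1$ for every $j$.

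If $\gamma\ne0$, each $w'_{z_j}$ has exactly one atom $\sigma_j\in\mathcal L_j$, and $\sigma_l=\sigma$. The same equality of images shows that these symbols satisfy (1), so they come from some $z\in V$. Subtract from $w$ the images of the measure with the single atom $z$ of mass $\gamma$. The hypotheses on $w$ persist, and now $\gamma=0$.

*Step 3: removing the symbol.* Suppose that $w'_s=0$ for some $s\in\mathcal S$. For $i\in I$, all atoms of $w'_{(z_i,s)}$ have the same first coordinate, by (2). Hence $w'_{(z_i,s)}=0$. For any $j$ and $v$, the measure $\sigma'\mapsto w'_{(z_j,s)}(\sigma',v)$ therefore has zero image under $\sigma'\mapsto\sigma'[i]$ for all $i\in I$, by (1). Corollary 3.2(i) gives $w'_{(z_j,s)}=0$ for every $j$.

Now $w'_s=0$ for $s=s_{\pi,0}$, since $\gamma=0$. Moreover, $s_{\pi,j}$ factors through $(z_j,s_{\pi,j-1})$. Proceeding along the partial sums, we get $w'_{(z_j,s)}=0$ for all $j$ and all $s\in\mathcal S$. Thus no atom of $w$ has $z_l=\sigma$. Delete $\sigma$ from $\mathcal L_l$, apply the induction hypothesis, and restore the atom subtracted in Step 2, if there was one. ∎

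We next iterate this reduction of the rank. Fix $\kappa_0\ge10^{12}$. For $\kappa\ge2$, let $d=d(\kappa)$ be the number of terms of the sequence $\kappa,\kappa^{3/4},\kappa^{9/16},\dots$ that exceed $\kappa_0$. Put

$$\beta(\kappa)=16\kappa\lambda\cdot2^{\lambda\kappa^{-1/3}},$$

and let $N(\kappa)$ be the product of the values of $\beta^{20}$ at these $d$ terms. The product of the terms is at most $\kappa^4$, and each is at least 8 times the next. Hence

$$N(\kappa)\le\kappa^{80}\,(16\lambda)^{20d}\,2^{40\lambda\kappa_0^{-1/3}}.\tag{3}$$

**Proposition 3.4.** *Let $\kappa\ge2$, $16\kappa\lambda\le2^\lambda$ and $\dim V\le\kappa\lambda$. Let $\mathcal P$ be a nonempty family of linear maps on $V$ of rank at most $12\lambda$. There is a family $\Phi$ of at most $|\mathcal P|N(\kappa)$ linear maps of rank at most $\kappa_0\lambda$ with the following property. If a measure $\mu$ on $V$ satisfies*

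$$S=\sum_{\varphi\in\Phi}\|\varphi\mu\|\le2^{\lambda-d-1},$$

*then there is a measure $\mu'$ with $\|\mu'\|\le2^dS$ and $\pi\mu'=\pi\mu$ for all $\pi\in\mathcal P$.*

*Proof:* We use induction on $d$. If $d=0$, take the identity map and $\mu'=\mu$.

Otherwise put $K=\lceil\kappa^{2/3}\rceil$, and let $u$ be the least integer with $u\ge\lambda\kappa^{-1/3}$ and $2^u\ge8K\lambda$. Writing $\beta=\beta(\kappa)$, we have

$$u\le\lambda,\qquad K^2u\ge\kappa\lambda,\qquad q\le\beta^2,\qquad8K+12\le\kappa^{3/4}.$$

Choose tags for $V$ and for each of its quotients, at most $\beta^2$ in each case.

For $\pi\in\mathcal P$, let $\mathcal P_\pi$ consist of $\pi$ and the tags of $V$. Let $\Psi_\pi$ be the family given for $\mathcal P_\pi$ by Proposition 3.3, so that $|\Psi_\pi|\le4\beta^8$. For $\psi\in\Psi_\pi$, let $\mathcal Q_\psi$ consist of the following, regarded as maps on $\psi(V)$:

- the members of $\mathcal P_\pi$ that factor through $\psi$;
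- the tags of $V/(\ker\psi+\ker\psi')$, for every $\psi'\in\Psi_\pi$.

Then $|\mathcal Q_\psi|\le6\beta^{10}$. Since $\dim\psi(V)\le\kappa^{3/4}\lambda$, the induction hypothesis gives a family $\Phi_\psi$ for $\mathcal Q_\psi$. Let $\Phi$ consist of all $\varphi\circ\psi$ with $\pi\in\mathcal P$, $\psi\in\Psi_\pi$ and $\varphi\in\Phi_\psi$. Its size is at most $24\beta^{18}|\mathcal P|N(\kappa^{3/4})\le|\mathcal P|N(\kappa)$.

Let $\mu$ be as in the statement, and fix $\pi$. The induction hypothesis, applied to each $\psi\mu$, gives measures $w_\psi$ with the same images as $\psi\mu$ under $\mathcal Q_\psi$. Their sizes satisfy $\sum_{\psi\in\Psi_\pi}\|w_\psi\|\le2^{d-1}S$.

The images of $w_\psi$ and $w_{\psi'}$ in $V/(\ker\psi+\ker\psi')$ agree under all the tags of this space, and their difference has at most $2^\lambda$ atoms. They are therefore equal, so $w$ is consistent. Proposition 3.3 gives a measure $\mu_\pi$ with at most $2^dS$ atoms and the same images as $\mu$ under $\mathcal P_\pi$.

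Any two of the measures $\mu_\pi$ agree under the tags of $V$, and their difference has at most $2^\lambda$ atoms. So they all coincide, and we take $\mu'$ to be this measure. ∎

## 4. The adversary and its consequences

Fix an integer $C\ge1$, and let $m$ be sufficiently large in terms of $C$. Put

$$D=m^C,\qquad\lambda=\lceil3\log_2D\rceil,\qquad\kappa=\lceil m^{1/100}\rceil,\qquad\kappa_0=10^{12}C^3,$$

and assume that $n\ge m^{4C\kappa_0}$.

Call the elements of $V=\mathbb F_2^{\kappa\lambda}$ *keys*, and let $\tau_1,\dots,\tau_r$ be the tags of $V$. Let $\mathcal P$ consist of the $r^3$ maps $(\tau_i,\tau_j,\tau_l)$. Let $\Phi$ be given by Proposition 3.4, and let $\Gamma$ be the disjoint union of $\mathcal P$ and $\Phi$.

We have $r\le(16\kappa\lambda)^2$ and $d=O(\log\log m)$. Thus (3) gives $r^4N(\kappa)\le m^{0.892+o(1)}$, and so

$$(r+1)(|\Gamma|+1)\le m-1,\qquad2^{d+1}\le D .$$

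A *cell* is a pair $(\varphi,v)$ with $\varphi\in\Gamma$ and $v\in\varphi(V)$. The *cells of a key* $z$ are the pairs $(\varphi,\varphi(z))$. For a real array $x$ indexed by the cells, let $x(z)$ be the sum of its entries over the cells of $z$.

Call $x$ a *mask* if $x(z)=0$ for all $z$. Call it *admissible* if it is the sum of a mask and an array supported on the cells with $\varphi\in\mathcal P$. For a set $\mathcal C$ of cells, let $\mathcal M_{\mathcal C}\subseteq\mathbb R^{\mathcal C}$ be the space of restrictions of masks.

**Proposition 4.1.** *For every set $\mathcal C$ of at most $D$ cells, there are a set $T$ of at most $D^3$ keys and vectors $u_z\in\mathbb R^{\mathcal C}$, $z\in T$, such that every admissible $x$ satisfies*

$$x|_{\mathcal C}-\sum_{z\in T}x(z)\,u_z\in\mathcal M_{\mathcal C}.$$

*Proof:* Let $w_1,\dots,w_p$, with $p\le D$, be an orthonormal basis of the orthogonal complement of $\mathcal M_{\mathcal C}$. Extended by zeros, $w_i$ is orthogonal to every mask. It is therefore a linear combination of the functionals $x\mapsto x(z)$. In other words, $w_i(\varphi,v)=(\varphi\mu_i)(v)$ for some measure $\mu_i$ on $V$.

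Since $w_i$ has at most $D$ nonzero entries, Proposition 3.4 gives a measure $\mu_i'$ with at most $D^2$ atoms and the same images as $\mu_i$ under $\mathcal P$. The identity

$$\langle w_i,x\rangle=\sum_z\mu_i'(z)\,x(z)$$

then holds for arrays supported on the cells with $\varphi\in\mathcal P$. It also holds for masks, as both sides vanish. Take for $T$ the set of all atoms of the $\mu_i'$, and put $u_z=\sum_i\mu_i'(z)w_i$. ∎

We now define the hard inputs. They depend on a key $z^*$, on numbers $\epsilon,t\in[0,1]$, and on a real parameter vector $\omega$.

Choose positive numbers $\alpha(j,a)$, for $1\le j\le r$ and $a\in\tau_j(V)$, which together with 1 are linearly independent over $\mathbb Q$. Put

$$e_z=1+\sum_j\alpha(j,\tau_jz),\qquad \ell_z(t)=1-\frac{t}{r-\frac12}\,\bigl|\{j:\tau_jz=\tau_jz^*\}\bigr| .$$

By Corollary 3.2(ii), the incidence vectors of the sets $\{(j,\tau_jz):1\le j\le r\}$ are linearly independent for any $D^3$ distinct keys. Hence any $D^3$ of the $e_z$ are linearly independent over $\mathbb Q$. Also, distinct keys differ in some tag, so $\ell_z>0$ on $[0,1]$ for $z\ne z^*$. On the other hand, $\ell_{z^*}(0)>0>\ell_{z^*}(1)$.

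Let $J_z$ be the $(r+1)\times(r+1)$ bidiagonal matrix with ones just above the diagonal and with diagonal entries

$$\epsilon\,\ell_z(t),\ \ \epsilon^{\alpha(1,\tau_1z)},\ \dots,\ \epsilon^{\alpha(r,\tau_rz)} .$$

Its determinant is $f_z=\epsilon^{e_z}\ell_z(t)$. Elimination with the ones as pivots gives

$$J_z=U_z\operatorname{diag}(1,\dots,1,f_z)\,U_z',\tag{4}$$

where $U_z$ and $U'_z$ have determinants $\pm1$, and their entries are fixed polynomials in the diagonal entries of $J_z$.

Each entry of $J_z$ is a sum of functions of single tags. We can therefore write $J_z=\sum_jJ(j,\tau_jz)$, where the matrices $J(j,a)$ are continuous in $(\epsilon,t)$ and, at $\epsilon=0$, independent of $t$ and $z^*$.

The vector $\omega$ consists of $(r+1)\times(r+1)$ matrices $L(j,a)$ and $R(j,a)$, and an array $M$ of such matrices that is a mask in each entry. Put

$$L_z=\sum_jL(j,\tau_jz),\qquad R_z=\sum_jR(j,\tau_jz).$$

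Define an array $X$ of matrices as follows. Start from $M$, and at each cell $((\tau_i,\tau_j,\tau_l),(a,a',a''))$ add $L(i,a)J(j,a')R(l,a'')$. Then $X$ is admissible in each entry, and

$$X(z)=L_zJ_zR_z .\tag{5}$$

Next we turn $X$ into columns. Take $r+1$ upper rows, and one lower row for each pair $(j,\varphi)$ with $0\le j\le r$ and $\varphi\in\Gamma$. For each $j$ form these columns:

- For each cell $c=(\varphi,v)$, a column whose upper part is column $j$ of $X_c$ and whose lower part is the unit vector of row $(j,\varphi)$.
- One constant column, with ones in the rows $(j,\varphi)$, $\varphi\in\Gamma$, and zeros elsewhere.

Add new rows, each with its unit vector as a further constant column, until there are $m-1$ rows.

The constant columns and the columns of the cells of $z$ form a square matrix $B_z$. For each $j$, subtract from the $j$th constant column of $B_z$ all its cell columns with index $j$. The lower part becomes zero, and the upper part becomes column $j$ of $-X(z)$. Hence

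$$\det B_z=\pm\det X(z)=\pm\det L_z\,\det R_z\;\epsilon^{e_z}\ell_z(t).\tag{6}$$

Finally, make $m$ copies of all the columns, inserting a zero as the $i$th coordinate in the $i$th copy. This gives at most $m^22^{\kappa_0\lambda}\le n$ vectors in $\mathbb R^m$. Append zero columns to obtain an $m\times(n+1)$ matrix $Z(\epsilon,t)$. Each of its columns is constant or is an affine function of a single $X_c$.

**Proposition 4.2.** *Let $\mathcal G$ be a finite set of nonzero polynomials of order at most $D$. One can assign to each $g\in\mathcal G$ a sign $s(g)\in\{1,-1\}$ and a set $T(g)$ of at most $D^3$ keys so that, for every key $z^*$, there is a continuous path of inputs $(A(t),b(t))$, $0\le t\le1$, with these properties.*

(i) *If $z^*\notin T(g)$, then $g$ has sign $s(g)$ along the whole path.*

(ii) *For every $i\le m$ there is a submatrix $B^i$ of $A$ with $m-1$ columns such that, in the expansion $\det(B^i,y)=\sum_j\Delta_{ij}y_j$, the coefficient $\Delta_{ii}$ has opposite signs at the two ends of the path, and $|\Delta_{ii}|>\sum_{j\ne i}|\Delta_{ij}|$ at both ends.*

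*Proof:* The path will be

$$(A(t),b(t))=\bigl(Z(\epsilon,t)+\eta F\bigr)\operatorname{diag}(\theta^{\delta_1},\dots,\theta^{\delta_{n+1}}),$$

where $F$ is a fixed matrix, the $\delta_i$ are linearly independent over $\mathbb Q$, and $\epsilon,\eta,\theta$ are small positive numbers. Steps 1–3 do not depend on $z^*$.

*Step 1: reduction to $D$ columns.* Split $g$ into parts that are homogeneous in each column. The scaling multiplies distinct parts by distinct powers of $\theta$. Let $\bar g$ be the nonzero part with the least exponent. All its monomials involve the same columns, so it depends on at most $D$ columns.

Choose $F$ so that $\bar g(F)\ne0$ for every $g\in\mathcal G$, and expand

$$\bar g(Z+\eta F)=\sum_j\eta^jg_j(Z).$$

The $g_j$ depend only on those columns, and the last of them is the nonzero constant $\bar g(F)$.

*Step 2: reduction to few keys.* These columns of $Z(\epsilon,t)$ are affine functions of $X|_{\mathcal C}$ for a set $\mathcal C$ of at most $D$ cells. Let $T=T(g)$ be given by Proposition 4.1. Put $\hat L_z=L_zU_z$ and $\hat R_z=U_z'R_z$. By (4) and (5),

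$$X|_{\mathcal C}=\Xi+\sum_{z\in T}u_z\otimes\hat L_z\operatorname{diag}(1,\dots,1,f_z)\,\hat R_z,\tag{7}$$

where $\Xi$ lies in $\mathcal M_{\mathcal C}$ in each entry.

Regard $\xi=\bigl(\Xi,(\hat L_z,\hat R_z)_{z\in T}\bigr)$ as a free variable in its linear space, and the $f_z$, $z\in T$, as further free variables. Substituting (7) turns $g_j$ into a polynomial $G_j(\xi,f)$. Let $j$ be least with $G_j\ne0$, and write

$$G_j=\sum_\nu G_{j,\nu}(\xi)\prod_{z\in T}f_z^{\nu_z}.$$

The numbers $\sum_z\nu_ze_z$ are distinct for distinct $\nu$. Let $\nu$ minimize this number subject to $G_{j,\nu}\ne0$.

*Step 3: choice of $\omega$.* The actual value of $\xi$ is continuous in $(\epsilon,t)$. At $\epsilon=0$ it is a polynomial function $\xi_0(\omega)$, independent of $t$ and $z^*$.

The map $\xi_0$ is onto. Indeed, the matrices $L_z$ and $R_z$, $z\in T$, can be prescribed freely, because the incidence vectors of these keys are independent. The same is then true of $\hat L_z$ and $\hat R_z$. After that, changing $M$ moves $\Xi$ to any desired value.

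Thus $G_{j,\nu}(\xi_0(\omega))$ is a nonzero polynomial in $\omega$. Fix $\omega$ so that this value is nonzero for every $g\in\mathcal G$, and so that all $L_z$ and $R_z$ are nonsingular. Let $s(g)$ be the sign of this value.

*Step 4: choice of the small numbers.* Let $z^*$ be given. As $\epsilon\to0$, uniformly in $t$,

$$g_j(Z(\epsilon,t))=\epsilon^{\sum_z\nu_ze_z}\Bigl(G_{j,\nu}(\xi_0(\omega))\prod_{z\in T}\ell_z(t)^{\nu_z}+o(1)\Bigr).$$

If $z^*\notin T$, the product is bounded below by a positive constant. Fix $\epsilon>0$ so small that, for every $g$ with $z^*\notin T(g)$, this expression has sign $s(g)$ for all $t\in[0,1]$.

The earlier coefficients $g_0,\dots,g_{j-1}$ vanish at $Z(\epsilon,t)$. By compactness, $\bar g(Z(\epsilon,t)+\eta F)$ has sign $s(g)$ for all $t$ once $\eta$ is small. For fixed $\eta$, property (i) then holds once $\theta$ is small.

For (ii), let $B^i$ consist of the columns of $B_{z^*}$ in the $i$th copy. For $\eta=0$ its $i$th row is zero, so $\Delta_{ij}=0$ for $j\ne i$. By (6), $\Delta_{ii}$ is nonzero and has opposite signs at $t=0$ and $t=1$. So (ii) holds for small $\eta$. The scaling does not affect it, because it multiplies $\Delta_{i1},\dots,\Delta_{im}$ by a common positive number. ∎

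**Proposition 4.3.** *Consider a tree of order at most $D$ and depth less than $2^\kappa$ in which every leaf carries a vector $p=(p_1,\dots,p_m)^T$ of polynomials. There is an open set of inputs that all reach the same leaf, and that contains an input for which $A$ has rank $m$ and $p$ is degenerate for $A$.*

*Proof:* Let $\mathcal G$ consist of the nonzero polynomials among the tests and among the $p_i$ and $p_i\pm p_j$ ($i<j$) at all leaves. Starting at the root, follow the branch $s(g)$ at each test $g$, or the zero branch if $g$ is the zero polynomial.

Let $\mathcal G'$ consist of the members of $\mathcal G$ met on the way or belonging to the leaf reached. Then

$$|\mathcal G'|D^3\le(2^\kappa+m^2)2^\lambda<2^{\kappa\lambda}.$$

So some key $z^*$ lies in no $T(g)$ with $g\in\mathcal G'$. Its path lies in a connected component $\Omega$ of the open set on which every $g\in\mathcal G'$ has sign $s(g)$. All inputs in $\Omega$ reach our leaf.

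The signs of the $p_i^2-p_j^2$ are constant on $\Omega$. Hence some index $i$ satisfies $|p_i|\ge|p_j|$ for all $j$ throughout $\Omega$. If $p_i$ is the zero polynomial, then $p=0$ on $\Omega$, and any input of rank $m$ in $\Omega$ will do. Otherwise $p_i$ has a constant nonzero sign on $\Omega$. By Proposition 4.2(ii), $\det(B^i,p)$ then has opposite signs at the ends of the path.

The inputs with $\operatorname{rank}B^i<m-1$ or $\operatorname{rank}A<m$ form an algebraic set of codimension at least 2. Its complement in $\Omega$ is connected and dense in $\Omega$, so $\det(B^i,p)$ vanishes somewhere in that complement. At such an input, $p$ is a linear combination of the $m-1$ columns of $B^i$. ∎

We can now state the main result.

**Theorem 4.4.** *For every integer $C\ge1$ there are constants $C'$ and $m_0$ with the following property. Let $m\ge m_0$ and $n\ge m^{C'}$. A deterministic tree of order at most $m^C$ has depth at least $2^{m^{1/100}}$ if it performs one of these tasks for all real inputs $(A,b)$ with $\operatorname{rank}A=m$:*

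(i) *finding a vector that is not degenerate for $A$;*

(ii) *finding a number $\epsilon$ such that $b(\epsilon)$ is not degenerate for $A$;*

(iii) *deciding whether $(P)$ is degenerate;*

(iv) *deciding whether some $m$ columns of $(A,b)$ are linearly dependent.*

*In particular, this applies to all trees of degree at most $m^C$.*

*Proof:* Use the construction above with $C+2$ in place of $C$, and suppose that the depth is less than $2^\kappa$.

In case (i), multiply the vector at each leaf by the product of its denominators. In case (ii), multiply $b(\epsilon)$ by the $m$th power of the denominator of $\epsilon$. Either way we get a vector $p$ of polynomials of order at most $m^{C+1}+1\le m^{C+2}$. At the input given by Proposition 4.3, the answer of the tree is undefined or wrong.

In cases (iii) and (iv), attach $p=b$ to every leaf. The open set given by Proposition 4.3 contains an input for which the answer is yes. Being open, it also contains one for which all $m\times m$ minors of $(A,b)$ are nonzero, and there the answer is no. Both inputs reach the same leaf, a contradiction. ∎

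For $n=m^{C'}$ the bound is exponential in a power of the input size. For $C\ge3$, Proposition 2.1 shows that in the same model it is exponentially harder to make $(P)$ nondegenerate than to decide whether it is feasible.

**Remark 4.5.** Determinism is essential in (i) and (ii), since a random vector or a random $\epsilon$ succeeds with probability one. The theorem does not affect methods that keep $\epsilon$ symbolic, such as the lexicographic simplex method. Some restriction on the order is needed in (iii) and (iv), because unrestricted trees find the signs of all minors in polynomial depth [12]. No lower bound is claimed for general real-number machines, whose intermediate results may have order as large as $n+1$. The proof gives $C'=O(C^4)$, and neither this value nor the exponent $1/100$ has been optimized.
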